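# Packing numbers of strength three for every block size

Claude

*Autonomous unpublished manuscript*

## Abstract

The packing number $D(v,k,3)$ is the largest number of $k$-subsets of a $v$-set no two of which share three points. For every fixed $k\ge4$ and all sufficiently large $v$, we determine it up to an additive constant that does not depend on $k$, and we prove that it is eventually a quasi-polynomial in $v$. The answer is the Johnson bound obtained from the packing number of strength two, with one family of exceptions. In this family, which first occurs at $k=12$, the packing number is smaller by $v/(k(k+1))$, up to the same constant. We find the exact value for all large $v$ outside a set of density at most $k^{-2+o(1)}$. In particular, suppose that only the last divisibility condition for a Steiner system fails, with remainder between an absolute constant and $k-4$. Then, for large $v$, the Johnson bound is missed by exactly three blocks.

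## 1. Introduction

This article is concerned with the maximum size of a packing design. We begin with the definitions and the known results, and then state our main theorem.

A $t$-$(v,k,1)$ *packing design* is a family of $k$-subsets, called *blocks*, of a $v$-set such that no $t$-subset lies in two blocks. Its *leave* is the family of $t$-subsets that lie in no block. The *packing number* $D(v,k,t)$ is the largest possible number of blocks. It equals the maximum size of a binary code of length $v$, constant weight $k$ and minimum distance at least $2(k-t+1)$.

Packing numbers are the right-hand sides of the subpacking inequalities of Moura [10]. Her classification of the subpacking facets for triple systems relies on knowing $D(v,3,2)$ and the optimal leaves, and her first open problem asks for new upper bounds on packing numbers. We study these numbers for $t=3$.

The classical upper bound is due to Johnson [8] and Schönheim [13], and Rödl [12] proved that it is asymptotically correct for fixed $k$ and $t$. For $t=2$, Hanani [6] showed that it can sometimes be lowered by one. Caro and Yuster [2] proved that the resulting bound is attained for all large $v$; see also Chee, Colbourn, Ling and Wilson [3]. For $t=3$, the case $k=4$ was completed by Ji [7] and by Bao and Ji [1]. Keevash [9], and later Glock, Kühn, Lo and Osthus [5], settled all large $v$ that satisfy the divisibility conditions for a Steiner system. Their theorems also complete any sparse leave that satisfies the right congruences, but they do not say how small such a leave can be. This is the question we address.

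Fix $k\ge4$, put $d=k-2$, and let $v\ge k$. Define integers $m,c,R,a$ by
$$v-2=md+c\quad(0\le c<d),\qquad (v-1)m=(k-1)R+a\quad(0\le a<k-1).$$
Let $r=R-1$ if $c=0$ and $a\ne0$, and let $r=R$ otherwise. By [2], $r=D(v-1,k-1,2)$ for large $v$, so the Johnson bound reads $D(v,k,3)\le\lfloor vr/k\rfloor$. Let $b$ be the remainder of $vr$ modulo $k$. The divisibility conditions for a Steiner system say that $a=b=c=0$.

We call the parameters *exceptional* if $c=0$, $a=2$ and $6\mid k$. Put $\gamma=1/(k+1)$ for exceptional parameters and $\gamma=0$ otherwise.

**Theorem 1** (Packing numbers of strength three). *There is an absolute constant $C$ such that, for every $k\ge4$ and all $v\ge v_0(k)$,*
$$D(v,k,3)=\left\lfloor\frac{v(r-\gamma)}{k}\right\rfloor-\varepsilon_k(v), \tag{1}$$
*where $\varepsilon_k$ is a periodic function of $v$ and $0\le\varepsilon_k(v)\le C$. In the cases listed in Table 1, $\varepsilon_k(v)$ has the value shown.*

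**Table 1.** Exact values for $v\ge v_0(k)$

| Remainders | $\varepsilon_k(v)$ |
|---|---|
| $c\ne0$, $(a,b)\ne(0,1)$ | 0 |
| $c\ne0$, $(a,b)=(0,1)$ | 1 |
| $c=0$, $a\ge C$ | 0 |
| $c=a=b=0$ | 0 |
| $c=a=0$, $C\le b\le k-4$ | 3 |

Thus $D(v,k,3)$ is eventually a *quasi-polynomial*, that is, a polynomial on each residue class of some modulus. All its coefficients except the constant term are explicit. Outside Table 1 we only bound the constant term, and we do not compute $C$ or $v_0(k)$.

When $c=0$, the definition of $a$ gives
$$m^2-m+a\equiv0\pmod{k-1}. \tag{2}$$
For bounded $a$, this congruence has a bounded nonzero discriminant, and hence at most $k^{o(1)}$ roots. So the values of $v$ not covered by Table 1 have density at most $k^{-2+o(1)}$.

By (2), exceptional parameters exist precisely when $6\mid k$ and $-7$ is a square modulo $k-1$. This fails for $k=6$, and it holds whenever $k-1$ is a prime congruent to $11$ modulo $42$. For example, if $v\equiv52,72\pmod{110}$, then
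$$D(v,12,3)=\frac v{12}\,D(v-1,11,2)-\frac v{156}+O(1).$$

The article is organized as follows. Section 2 translates the problem into one about leaves, following the strategy of Caro and Yuster [2]. Section 3 treats the case $c\ne0$, where that strategy applies directly. The main work concerns $c=0$. In Section 4, we find the optimal components of a leave for every $k$, prove the upper bound for exceptional parameters, and deduce (1). Section 5 establishes the remaining rows of Table 1. Open problems are listed in Section 6.

## 2. Leaves and decomposition theorems

In this section, we fix terminology and collect the results that we use. A *triple system* is a set of 3-subsets, with no repetitions. The *degree* $\deg(xy)$ of a pair is the number of triples containing it, and the remaining points of those triples are its *third points*.

A nonnegative integer function $\mu$ on pairs is *divisible* if $\sum_y\mu(xy)$ is even for every $x$ and the sum of $\mu$ over all pairs is a multiple of 3. The degree function of a triple system is divisible, and so is a nonnegative difference of divisible functions.

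**Theorem 2** (Keevash [9]; Glock et al. [5]). *For every $k\ge4$ there is $\eta>0$ such that the following holds for large $v$. Suppose that a triple system on $v$ points has all pair degrees at least $(1-\eta)v$, and that every $i$-set lies in a multiple of $\binom{k-i}{3-i}$ triples, for $i=0,1,2$. Then it can be partitioned into complete triple systems on $k$ points.*

The next statement is the special case of [5, Theorem 4.7] for triangles, applied to the complex of those cliques of $G$ whose triples all belong to $\mathcal T$.

**Theorem 3** (Glock et al. [5]). *There are $\delta>0$ and $h_0$ such that the following holds for large $N$. Let $G$ be a graph on $N$ points with even degrees and with a multiple of 3 edges. Let $\mathcal T$ be a set of triples, and let $1/5\le\xi\le1$. Suppose that, for every set $S$ of at most $h_0$ points and every set $A$ of edges of $G$ inside $S$, there are $(2^{-|S|}\xi^{|A|}\pm\delta)N$ common neighbours $z$ of $S$ with $e\cup\{z\}\in\mathcal T$ for all $e\in A$. Then $G$ decomposes into triangles belonging to $\mathcal T$.*

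A *simple GDD* of type $g^u$ and index $\lambda$ is a triple system on $u$ groups of $g$ points, in which pairs inside a group have degree 0 and all other pairs have degree $\lambda$.

**Theorem 4** (Dehon [4] for $g=1$; Niu et al. [11]). *Let $u\ge3$ and $1\le\lambda\le g(u-2)$. If $2\mid\lambda g(u-1)$ and $6\mid\lambda g^2u(u-1)$, then there is a simple GDD of type $g^u$ and index $\lambda$.*

We also use the following consequence of [14]. A sequence of integers in $[\Delta_1,\Delta_2]$, where $\Delta_1\ge1$, is the degree sequence of a graph if its sum is even and its length is at least $4\Delta_2^2/\Delta_1$.

Put $n=(v-1)m-(k-1)r$. Thus $n=k-1+a$ if $c=0$ and $a\ne0$, and $n=a$ otherwise.

**Proposition 1** (Leaves). *The leave of a 3-$(v,k,1)$ packing with $M$ blocks satisfies*
$$\deg(xy)=c+d\,w(xy),\qquad \sum_yw(xy)=n+(k-1)e(x),\qquad E:=\sum_xe(x)=vr-kM, \tag{3}$$
*for nonnegative integers $w(xy)$ and $e(x)$. Conversely, for large $v$, a triple system that satisfies (3) for some integer $M$, and has pair degrees at most $\eta v/2$, is the leave of a packing with $M$ blocks.*

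**Proof.** Let $r_x$ and $r_{xy}$ count the blocks through $x$ and through $xy$. Then (3) holds with $w(xy)=m-r_{xy}\ge0$ and $e(x)=r-r_x$. Since $w\ge0$, we have $r_x\le R$. If $c=0$, $a\ne0$ and $r_x=R$, then $\sum_yw(xy)=a\le d$. This is impossible, since an uncovered pair through $x$ with positive degree in the leave has at least $d$ third points, which makes the sum at least $d+1$. (This is Hanani's argument.) Hence $e\ge0$.

For the converse, consider the complementary triple system. A pair lies in $d(m-w(xy))$ of its triples, a point lies in $\binom{k-1}2(r-e(x))$ of them, and there are $\binom k3M$ in total. So Theorem 2 applies. □

The following terminology is used when $c=0$. A *$d$-system* is a triple system whose pair degrees are multiples of $d$. The *weight* of a pair is $w(xy)=\deg(xy)/d$, and the weight of a point $x$ is $\sum_yw(xy)$. Two points are *neighbours*, or *adjacent*, if their pair has positive weight.

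A *piece* is a $d$-system in which each point $x$ has weight $n+(k-1)e(x)$ for an integer $e(x)\ge0$. Its *order* is its number of points and its *excess* is $\sum e(x)$. A disjoint union of pieces is a piece. By Proposition 1, we seek a piece of order $v$ whose excess is as small as possible, subject to being congruent to $b$ modulo $k$.

Let $\kappa=2$ if $3\mid d$, and let $\kappa=6$ otherwise. We record three facts.

**(F1)** In a $d$-system, a point on a pair of weight $w\ge1$ has at least $dw+1$ neighbours. In particular, every point has weight 0 or at least $k-1$.

**(F2)** The sum of the point weights of a $d$-system is a multiple of $\kappa$. Conversely, suppose that a graph $G$ has degree sum divisible by $\kappa$ and that $d\deg_G(x)$ is even for all $x$. Then $d\mathbf 1_G$ is divisible.

**(F3)** If $c=0$, then $dn$ is even, and $\kappa\mid vn+(k-1)E$ whenever $E\equiv b\pmod k$.

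The first two are immediate. The third follows from $dn=(v-1)(v-2)-d(k-1)r$ and the identity
$$vn+(k-1)E=v(v-1)m-(k-1)(vr-E). \tag{4}$$

We need triple systems with prescribed pair degrees, including degrees proportional to the number of points.

**Lemma 1** (Prescribed pair degrees). *There is an absolute constant $\zeta>0$ such that the following holds for large $N$. Let $\mu$ be a divisible function on the pairs of an $N$-set, and let $1\le\rho\le0.8N$. Suppose that $|\mu-\rho|\le\zeta\rho$, except on the edges of a graph $X$ of maximum degree at most $\zeta N$, where $\mu\le\min\{\rho,\sqrt N\}$. Then $\mu$ is the degree function of a triple system.*

**Proof.** We first reduce the degrees. If $\rho\le\sqrt\zeta N$, put $\rho'=\rho$; otherwise put $\rho'=\sqrt\zeta\rho$. Mark every triple independently with probability $1-\xi=(\rho-\rho')/N$. Select all marked triples that contain no edge of $X$, and let $\mu'$ be $\mu$ minus their degree function. Let $\mathcal T$ be the set of unmarked triples.

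By Chernoff's inequality, we may fix an outcome with the following properties.

- Outside $X$ we have $\mu'=(1\pm O(\sqrt\zeta))\rho'$, and on $X$ we have $\mu'\le\rho'$.
- For every set $A$ of at most $h_0^2$ pairs, there are $(\xi^{|A|}\pm\zeta)N$ points that extend all of them to triples of $\mathcal T$.

Let $q=2\max\mu'$, so that $q\le3\sqrt\zeta N$. Form graphs $G_1,\dots,G_q$ by placing each pair $e$ in a uniformly random set of $\mu'(e)$ of them, independently for different pairs. A pair outside $X$ belongs to $G_i$ with probability $1/2\pm O(\sqrt\zeta)$, and to $F_i=G_i\setminus G_{i+1}$ with probability at least $1/5$. We may therefore assume that each $G_i$ satisfies the counting hypothesis of Theorem 3 with error $O(\sqrt\zeta)$. We may also assume that any two points have at least $N/30$ common neighbours in each $F_i$.

For $i=1,\dots,q-1$ in turn, we make $G_i$ divisible by moving some edges of the original graph $F_i$ into $G_{i+1}$. Pair up the points of odd degree, and join each pair by a path of length two in $F_i$. This can be done greedily with no midpoint used more than 20 times. Move the sum modulo 2 of these paths. Then move at most two further 4-cycles to correct the number of edges modulo 3. All degrees change by $O(1)$. At the end, $G_q$ is divisible as well, because $\mu'$ is.

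Now decompose $G_1,\dots,G_q$ successively by Theorem 3, deleting the used triples from $\mathcal T$. Each pair lies in at most $q$ deleted triples. Hence the error remains $O(\sqrt\zeta)$, which is less than $\delta$ for small $\zeta$. These triangles and the selected triples form the required system. □

## 3. Packings with $c\ne0$

Here every pair has positive degree in the leave, so Lemma 1 can be applied on all $v$ points.

**Proposition 2.** *If $c\ne0$ and $v$ is large, then $D(v,k,3)=\lfloor vr/k\rfloor$, except that it is one less when $(a,b)=(0,1)$.*

**Proof.** In (3) we have $E\ge0$ and $E\equiv b\pmod k$. If $a=0$, then $E\ne1$, because a pair with $w>0$ has two points with $e>0$. This gives the upper bounds.

Put $E=k+1$ if $(a,b)=(0,1)$, and $E=b$ otherwise. Let $e=1$ on $E$ points and $e=0$ elsewhere. By (4), the numbers $a+(k-1)e(x)$ have even sum. They are the degrees of a loopless multigraph $w$. For $a\ge1$ this follows from [14]. For $a=0$, either $E=0$, or we need a regular multigraph on $E\ge2$ points with even degree sum, and this always exists.

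The function $c+dw$ is divisible. Indeed, its sum at $x$ is $(v-1)(v-2)-d(k-1)(r-e(x))$, which is even, and these sums add up to a multiple of 6.

For every pair $xy$ with $w(xy)>0$, choose $c+dw(xy)$ triples $xyz$. There are $O(v)$ choices to make. We can make them greedily so that the pairs $xz,yz$ are all distinct and have $w=0$, and so that no point serves as $z$ more than $\sqrt v$ times. The remaining demand equals $c$, except on a graph of maximum degree $O(\sqrt v)$, where it is smaller. Lemma 1 realizes it.

No triple is repeated, since the remaining demand is zero wherever $w>0$. The resulting system has bounded pair degrees, and Proposition 1 concludes the proof. □

## 4. Optimal pieces and quasi-polynomiality

From now on, $c=0$. In this section, we show that the least ratio of excess to order among pieces is $\gamma$, and that this ratio is attained. We begin with the constructions.

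**Lemma 2** (Basic pieces). *There is a piece of some order $N_0$, with $1\le N_0\le2k+2$, whose excess is $\gamma N_0$.*

**Proof.** If $a=0$, take a single isolated point. Otherwise $n=d+1+a$, where $1\le a\le d$, and $dn$ is even.

If $3\mid dn(n+1)$, take a simple GDD of type $1^{n+1}$ and index $d$. If $n\equiv4\pmod6$, take one of type $2^{(n+2)/2}$ and index $d$. In both systems every point has weight $n$.

We are left with $n\equiv1\pmod6$, with $d$ even and $3\nmid d$. Then $a=2$, or $a=4$, or $a$ is even and at least 8.

**Case 1:** $a=2$. These are the exceptional parameters. Take a simple GDD of type $2^{k/2}$ and index 2, and two further points $h,h'$. Among all triples on these $k+2$ points, delete

- the triples of the GDD,
- the triples containing both $h$ and $h'$, and
- the triples formed by a group together with $h$ or $h'$.

Every pair other than $hh'$ now has degree $d$. Two copies of this system that share only $h$ and $h'$ form a piece of order $2k+2$ and excess 2.

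**Case 2:** $a=4$. Put $N_0=k+8$, which is a multiple of 6 and at least 18. The congruence (2) has no solution modulo 9, so $k\ne10,28$, and $N_0\ne18,36$. It follows that $N_0$ is a sum of 5's and 14's.

Let $\Gamma$ be a 4-regular graph on $N_0$ points in which each component is $K_5$ or the point–line non-incidence graph of the Fano plane. Two nonadjacent points with $j$ common neighbours lie in $N_0-10+j=d+j$ independent triples of $\Gamma$. Here $j=2$ if they are on the same side of a 14-point component, and $j=0$ otherwise.

Take all independent triples, and delete a simple GDD of type $1^7$ and index 2 from each such side. Every point then has weight $N_0-5=n$.

**Case 3:** $a\ge8$. Write $N_0=n+5=6u$. Then $d=6u-6-a$ and $a\le3u-3$, so $u\ge4$. Let $Q=\mathbb Z_u\times\mathbb Z_3$, with groups $\{x\}\times\mathbb Z_3$. Call a triple *transverse* if it meets three groups. Let $\mathcal A$ be a simple GDD of index $a-6$ with these groups.

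We construct a system $\mathcal A'$ of transverse triples with pair degrees at most 2, in which each point lies in $d/2$ triples. On each set $\mathbb Z_u\times\{i\}$, place a simple GDD of type $1^u$ and index 2. If $u\equiv2\pmod3$, use one of type $1^{u+1}$ with a point deleted instead. Every point now lies in the same number of triples, namely $u-1$ or $u-2$. The number still required is between 0 and $2u-5$.

Consider the parallel classes
$$\{\{(x,0),(x+i,1),(x+j,2)\}:x\in\mathbb Z_u\},\qquad i\in\mathbb Z_u,\quad j\in\{2i,2i+1\}.$$
Each value of $i$, of $j$ and of $j-i$ occurs twice, and at least $2u-4$ of the classes are transverse. Adding the required number of them gives $\mathcal A'$.

The pair degrees $\deg'$ of $\mathcal A'$ define a $d$-regular multigraph with multiplicities at most 2. Orient its double edges in both directions, and give the remaining even graph a balanced orientation. Every point has outdegree $d/2$, and no arc is repeated.

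The piece has point set $Q\times\mathbb Z_2$. The eight lifts of a transverse triple split into two classes according to the parity of their last coordinates, and each class covers every lifted pair once. If the triple belongs to exactly $\nu$ of $\mathcal A,\mathcal A'$, take $2-\nu$ of these classes. For each arc $xy$, take also the two triples $\{(x,0),(x,1),(y,i)\}$.

A pair $\{(x,0),(x,1)\}$ has degree $d$. A lift of a pair $xy$ from different groups has degree
$$2(3u-6)-(a-6)-\deg'(xy)+\deg'(xy)=d.$$
All other pairs have degree 0. So every point has weight $1+2(3u-3)=n$. □

The next theorem shows that the excess in Case 1 cannot be reduced. It holds for every $v$.

**Theorem 5** (Upper bound for exceptional parameters). *For exceptional parameters, a piece of order $N$ has excess at least $N/(k+1)$. Consequently,*
$$D(v,k,3)\le\frac vk\left(r-\frac1{k+1}\right).$$

We postpone its proof to Section 4.1 and first derive (1). For every $v$, we define $\varepsilon_k(v)$ by that equation.

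**Proposition 3** (Periodicity and boundedness). *On the integers $v$ with $c=0$, the function $\varepsilon_k$ is nonnegative and eventually periodic. Its eventual values are bounded by an absolute constant.*

**Proof.** If the leave of an optimal packing has excess $E$, then $\varepsilon_k(v)=\lfloor(E-\gamma v)/k\rfloor$. This is nonnegative by Proposition 1 and Theorem 5.

The remainders $a,b,c$ depend only on $v$ modulo $k(k-1)(k-2)$. Fix them, and fix a residue class modulo $P=k(k-1)(k-2)N_0$. Choose $v_1$ in this class with $\varepsilon_k(v_1)$ minimum. To an optimal leave on $v_1$ points, add $iP/N_0$ disjoint basic pieces. This changes neither $E-\gamma v$ nor $E$ modulo $k$, and the pair degrees stay bounded. By Proposition 1, $\varepsilon_k(v_1+iP)\le\varepsilon_k(v_1)$ for all large $i$. Equality holds by the choice of $v_1$, which proves periodicity.

For the absolute bound, we may now assume that $k$ is large. Let $K$ be a large absolute constant. Choose $N\equiv v\pmod{N_0}$ with
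$$(K+4)(k-1)\le N-1\le(K+7)(k-1),$$
and cover $v-N$ points by basic pieces. On the other $N$ points, choose $e(x)\in\{K,K+1\}$ so that the total excess is congruent to $b$ modulo $k$.

By (F2) and (F3), the numbers $W(x)=n+(k-1)e(x)$ on these points have sum divisible by $\kappa$. The numbers $N-1-W(x)$ lie between $k-1$ and $7(k-1)$ and have even sum, so they are the degrees of a graph $X$. Let $G$ be the complement of $X$. The function $d\mathbf 1_G$ is divisible, and Lemma 1 realizes it when $K\ge7/\zeta$.

The result is a piece of excess at most $(K+1)N$. Proposition 1 gives $\varepsilon_k(v)\le(K+1)(K+7)$ for large $v$. □

### 4.1. Proof of Theorem 5

Here $k\ge12$, $n=k+1$, $\kappa=6$, and $d$ is even. Call a point *light* if $e=0$, and a *hub* otherwise. Give each hub $h$ a budget of $(k+1)e(h)-1$. It suffices to show that the hubs can together pay one unit for every light point.

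**Step 1: Clusters.** Write $N[x]$ for the set consisting of $x$ and its neighbours. By (F1), a light point $x$ has exactly $k+1$ neighbours, all joined to it with weight 1. Each neighbour $y$ satisfies $|N[x]\cap N[y]|\ge k$.

A *cluster* is a connected component $Z$ of the adjacency graph on the light points that contains a point adjacent to at most two hubs. Light points in no cluster are *loose*. We claim that if $Z$ is adjacent to $q$ hubs, then
$$|Z|+q=k+2+s,\qquad 0\le s\le2,\qquad q\le4. \tag{5}$$

Let $x\in Z$ be adjacent to $i\le2$ hubs, and let $Y$ be its set of light neighbours. Let $Y'$ consist of the points outside $N[x]$ that are adjacent to a point of $Y$, and put $s=|Y'|$. Each point of $Y$ has at most two neighbours in $Y'$.

If $z\in Y'$ is adjacent to $y\in Y$, then all but at most one of the $d$ third points of $yz$ are neighbours of $x$. Counting $y$ too, the point $z$ has at least $d-i$ neighbours in $Y$. Thus $s(k-2-i)\le2(k+1-i)$, and so $s\le2$.

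Suppose that $z\in Y'$ is light. Any neighbour of $z$ is adjacent to all but at most three neighbours of $z$, and hence to a point of $Y$. So $N[x]\cup Y'$ contains every neighbour of each of its light points. It therefore consists of $Z$ and its hubs, and $q\le i+s$. This proves (5).

**Step 2: Clusters with at most two hubs.** Let $L_Z$ be the set of triples meeting $Z$. A hub of $Z$ has at least $k-1$ neighbours among $Z$ and its other hubs. So the number $p$ of its neighbours in $Z$ is at least $k-q$.

If $q=2$, call $Z$ *double*, and call its hubs *partners*. Let $\theta$ be the degree in $L_Z$ of the pair of partners. Then $\theta\le|Z|<2d$. Also $\theta$ is even, because the degrees in $L_Z$ of the pairs through one hub add up to $dp+\theta$. If $p=k-2$, then necessarily $\theta=d$. Hence
$$p+\theta/d\ge k-1. \tag{6}$$

Call $Z$ *closed* if $q\le1$, or if $q=2$ and $d\mid\theta$. Then $L_Z$ is a $d$-system with pair weights at most 1. Each of its hubs has weight $k-1+\alpha$ in $L_Z$, where $0\le\alpha\le s+2$. By (F2) and (5),
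$$2+s-2q+\sum\alpha\equiv0\pmod6.$$
This has three consequences.

- The case $q=0$ is impossible.
- If $q=1$, then $s=2$ and $\alpha=4$. (When $s=0$, the hub is adjacent to all of $Z$, so $\alpha=2$, and the congruence fails.) We call such a cluster *single*. Both its size and the weight of its hub in $L_Z$ equal $k+3$.
- If $Z$ is closed and double, then either $\alpha+\alpha'=2-s$, or $s=2$ and $\alpha+\alpha'=6$.

**Step 3: Single clusters.** Each hub pays in full for its single clusters. Suppose that $h$ has $j$ of them, and let $W'$ be its weight after their triples are removed. With $e'=e(h)-j$, we have
$$W'+4j=k+1+(k-1)e'.$$
We claim that $e'\ge1$. This is clear if $j=0$. If $j\ge1$, then by (F1) the left side is either a positive multiple of 4 or at least $k+3$, so it is neither 2 nor $k+1$.

The remaining budget of $h$ is
$$(k+1)e(h)-1-j(k+3)=\frac{W'}2+\frac{(e'-1)(k+3)}2. \tag{7}$$
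Call $h$ *poor* if $e'=1$, and *rich* otherwise.

**Step 4: The other payments.** We use the following rules.

1. A loose point receives $1/3$ from each adjacent hub.
2. A cluster with $q\ge3$ receives $|Z|/q$ from each of its hubs.
3. A closed double cluster receives $k/2+\phi(\alpha)$ from each hub, where $\phi(0),\dots,\phi(4)$ are $1,0,-1,1,3$.
4. Consider any other double cluster. If exactly one of its hubs is rich, that hub pays $k/2+s$ and the other pays $k/2$. Otherwise each pays $(k+s)/2$.

A double cluster has $k+s$ points, so by Step 2 every light point is paid for. Under Rule 2, a hub pays at most $(k+4-q)/q\le(k-q)/2\le p/2$. Thus Rules 1 and 2 cost a hub at most $1/2$ for each neighbour concerned.

**Step 5: No budget is exceeded.** By (6), a hub pays at most $\frac12(p+\theta/d)+\frac52$ to each double cluster, and it has at most $e'+1$ such clusters. The quantities $p+\theta/d$, together with the number of neighbours covered by Rules 1 and 2, add up to at most $W'$. Hence its payments in Step 4 total at most $W'/2+\frac52(e'+1)$. For a rich hub this is within (7), since $k\ge12$.

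Let $h$ be poor. Then $W'=2k-4j$, its remaining budget is $W'/2$, and it has at most two double clusters. If it has none, we are done.

Let $O$ be the set of neighbours of $h$ outside its single and double clusters. Suppose that $O$ contains a point $y$ that is not a partner of $h$. Then all third points of $hy$ lie in $O$, so $|O|\ge k-1$.

*Case 1: $h$ has two double clusters.* By (6), $j=0$. Also $|O|\le4$, so $O$ consists of partners.

Suppose first that the partners $h_1,h_2$ are different. Then $\deg(hh_i)$ is $\theta_i$ or $\theta_i+1$. Since $d$ and $\theta_i$ are even, it is $\theta_i$, and both clusters are closed. If instead the partner is the same, then $d\mid\theta_1+\theta_2$, so either both clusters are closed or neither is.

When both are closed, $\alpha_1+\alpha_2=2$, and $h$ pays $k$. When neither is closed and the common partner is rich, $h$ again pays $k$. Finally, suppose that the common partner is poor. By symmetry, the two clusters and the two hubs form a component of the piece. Its total weight is $(k+1)(2k+s_1+s_2)+4k$. By (F2), $s_1=s_2=0$, and $h$ pays $k$.

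*Case 2: $h$ has one double cluster, and $O$ contains at most its partner.* The cluster is closed, and $W'=k-1+\alpha$. Since $W'$ is even, $\alpha\in\{1,3\}$. So $h$ pays exactly $W'/2$.

*Case 3: $h$ has one double cluster, and $|O|\ge k-1$.* Now $W'\ge2k-3$, so $j=0$ and $|O|\le k+2$. If the cluster $Z$ is closed, then (F1), applied after removing $L_Z$, gives $\alpha\le2$. In either case, $h$ pays it at most $k/2+1$.

If $O$ meets another cluster, then it does so in at least $k-4$ points. At most six points of $O$ remain. These are too few for a further cluster, or for a loose point together with its third points. So the other payments of $h$ go either to one cluster or only to loose points, and they amount to at most $(k+2)/3$. The total is at most $k/2+1+(k+2)/3\le k$.

This proves the bound on the excess. The bound on $D(v,k,3)$ follows from Proposition 1. □

## 5. Exact packing numbers with $c=0$

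In this section, $C$ is a sufficiently large absolute constant. Each of the hypotheses $a\ge C$ and $b\ge C$ therefore implies that $k$ is large.

### 5.1. The case $a\ge C$

We produce points with $e=1$ by gluing two systems together, each of which supplies about half of the required weight.

**Lemma 3.** *Let $a\ge C$, $0\le j\le6$, $n+1\le N\le n+13$ and $a/3\le\alpha\le2a/3$. Put $n'=k-1+\alpha$, and suppose that $dn'$ is even and $\kappa\mid Nn+jn'$. Then there is a $d$-system consisting of $N$ points of weight $n$ and $j$ pairwise nonadjacent points of weight $n'$.***Proof.** Put $s=N-n-1$. Split $N$ points into a set $A$ of size $n'$ and a set $A'$, which has at least $a/3$ points. Arrange each set on a circle.

Choose a graph $\Gamma$ with degree $s+j$ on $A$ and degree $s$ on $A'$, whose edges inside $A$ have circular length at most 10. To obtain it, join points at distances $2,3,\dots$, and for an odd degree add a maximum matching of consecutive points. The required degree sum is congruent to $Nn+jn'$ modulo 2, so it is even. If one point on each circle is left deficient, join these two points.

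Since $\alpha n'\equiv dn'\equiv0\pmod2$, there is an $\alpha$-regular circulant graph on $A$ containing $\Gamma[A]$. Its complement $\Lambda$ in $A$ is $d$-regular. Take $j$ new points, and form a triple from each of them and each edge of $\Lambda$.

Let $G$ be the complement of $\Gamma$. It remains to realize the function $d\mathbf 1_G-j\mathbf 1_\Lambda$. This function is divisible, by (F2) applied to the whole adjacency graph. Subtract it from the degree function of the set of all triangles of $G$. The difference is divisible, vanishes on $\Gamma$, and equals $a+O(1)$ on $G$. Lemma 1 realizes this difference, and we take the other triangles of $G$. □

**Theorem 6.** *If $c=0$ and $a\ge C$, then $D(v,k,3)=\lfloor vr/k\rfloor$ for large $v$.*

**Proof.** Fix a multiple $\alpha$ of 6 in $[a/3,2a/3]$. Suppose that $1\le j\le6$ and that $\kappa\mid Nn+(k-1)j$ for some $N$. Apply Lemma 3 twice:

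- with $\alpha$, and a number of points of weight $n$ congruent to $N$ modulo 6;
- with $a-\alpha$, and a number of points of weight $n$ congruent to $-j$ modulo 6.

Identify the two sets of $j$ special points. Each identified point has weight $2(k-1)+a=n+k-1$, so we obtain a piece of excess $j$.

By (F3), this construction applies to the $j$ that is congruent to $b$ modulo 6. It also applies to $j=6$. Taking a disjoint union, which is empty if $b=0$, we get a piece of excess $b$. Its order $N_1$ is bounded in terms of $k$.

By (F2) and (F3), $v-N_1$ is a multiple of $\pi=\kappa/\gcd(\kappa,n)$. Lemma 3 with $j=0$ gives pieces of excess zero whose orders are two consecutive multiples of $\pi$. For large $v$, copies of them cover the remaining points exactly. Proposition 1 concludes the proof. □

### 5.2. The case $a=0$

Now $n=0$, so isolated points may be added to a piece freely. A complete triple system on $k$ points is a piece of excess $k$. We show that the other residues modulo $k$ require an excess of nearly $3k$.

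**Lemma 4.** *Let $a=c=0$. If a piece has excess $E$ and $k\nmid E$, then $E\ge3k-3$.*

**Proof.** Let $S$ be the set of points with $e=1$, let $B$ be the set of points with $e\ge2$, and put $\beta=|B|$.

For $x\in S$, the set $N[x]$ has $k$ points, and all its triples through $x$ are present. If $y\in S\cap N[x]$, then $N[y]=N[x]$. Let $\mathcal K$ be the family of distinct sets $N[x]$ with $x\in S$. Each triple of the piece that meets $S$ lies in exactly one member of $\mathcal K$.

Suppose first that $\beta\le k/2$. Let a point $y\in B$ lie in $\nu(y)$ members of $\mathcal K$, and in $\tau(y)$ triples of the piece inside $B$. Counting the triples through $y$ gives
$$(e(y)-\nu(y))\binom{k-1}2=\tau(y)-\sum_{K\in\mathcal K:\,y\in K}\binom{|K\cap B|-1}2.$$
Since $\tau(y)<\binom{k-1}2$, we have $e(y)\le\nu(y)$. Equality for all $y$ would give $E=k|\mathcal K|$. So the sum on the right is at least $\binom{k-1}2$ for some $y$. Each of its terms is at most a quarter of this, and hence $|\mathcal K|\ge4$. Therefore
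$$E\ge4(k-\beta)+2\beta\ge3k.$$

Suppose now that $\beta>k/2$. By (F1), each point of $B$ has at least $2k-3$ neighbours, and so at least $2k-2-\beta$ neighbours in $S$. If at most two points have $e=2$, then
$$E\ge(2k-2-\beta)+3\beta-2\ge3k-3.$$

Otherwise, note that a point with $e=2$ lies on at most one pair of weight greater than 1. So two such points form a pair of degree at most $d$. Every common neighbour of these two points in $S$ is a third point of their pair. Thus $|S|\ge2(2k-2-\beta)-d$, and $E\ge|S|+2\beta\ge3k-2$. □

**Lemma 5.** *If $a=c=0$ and $C\le b\le k-4$, then there is a piece of excess $3k+b$.*

**Proof.** Put $f=k-2-b$, and let $h$ be the least positive integer for which $\tau=h(h-1)-(k-1)f$ is nonnegative. Then $\tau<2h$, and $\tau$ is even by (F3). Set
$$i=k-1-h,\qquad\beta=k+i,\qquad\sigma=2h-f.$$
From $\sqrt{(k-1)f}\le h\le\sqrt{(k-1)f}+2$, we obtain $\sigma\ge h\ge\sqrt k$ and $i\ge(b-3)/2$. The piece will consist of a set $B$ of $\beta$ points with $e=2$, and $\sigma$ points with $e=1$. Its excess is then $2\beta+\sigma=3k+b$.

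Divide the $\sigma$ points into groups so that $\sum_G|G|(|G|-1)=\tau$. Use $\lfloor\tau/12\rfloor$ groups of size 4, at most five groups of size 2, and singletons. There are at least $h/4$ singletons.

To each group $G$, we will assign a set $B_G\subseteq B$ of size $k-|G|$ in such a way that
$$\sum_{G:\,y\in B_G}|G|=h\qquad\text{for every }y\in B. \tag{8}$$
This holds on average, because $\sum_G|G|(k-|G|)=(k-1)\sigma-\tau=h\beta$.

Given such an assignment, take all triples of $G\cup B_G$ that meet $G$. A covered pair that meets a group has degree $d$. To give the pairs in $B$ degree $d$ too, we must realize on $B$ the function
$$\mu(yy')=i-1+\omega(y,y'),\qquad\text{where }\ \omega(y,y')=\sum_{G:\,y\in B_G,\ y'\notin B_G}|G|.$$
The points of $B$ will then have weight $h+\beta-1=2(k-1)$, and the other points will have weight $k-1$. The function $\mu$ is divisible by (F2) and (F3). It remains to choose the sets $B_G$ so that Lemma 1 applies.

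**Case 1:** $i\ge k^{1/3}$. Let $\ell=\min\{h,i\}\ge k^{1/3}$, and choose the sets $B_G$ uniformly and independently.

The mean $\bar\omega$ of $\omega(y,y')$ is at most $h(i+4)/(\beta-1)=O(\ell)$, and the singletons contribute $\Omega(\ell)$ to it. Both $\omega(y,y')$ and the sum in (8) have variance $O(\ell)$. By Bernstein's inequality, we may assume that all these sums, and the contributions of the singletons, are within $\ell^{2/3}$ of their means.

While the sum in (8) is too large at some $y$ and too small at some $y'$, replace $y$ by $y'$ in the set of a singleton. Each point takes part in at most $\ell^{2/3}$ replacements, so a suitable singleton is always available. At the end, (8) holds and $\mu=\rho+O(\ell^{2/3})$, where $\rho=i-1+\bar\omega$. Since $i\le\beta/2$ and $h(i+4)\le(k+3)^2/4$, we have $\ell-1\le\rho\le0.8\beta$, as required.

**Case 2:** $i<k^{1/3}$. We construct the complements $B\setminus B_G$, which have size $i+|G|$. Each point must lie in the complements of groups of total size $\sigma-h=b+1-i\le i+4$.

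Arrange $B$ on a circle. For the groups of size 4, use successive intervals around the circle, and do the same for the groups of size 2. The remaining demands of the points are within 6 of their mean, which is at least $i/5$. So they are positive, and they are smaller than the number of singletons. List the points in order, repeating each according to its demand, and deal this list cyclically to the singletons. This gives (8).

If no complement contains both $y$ and $y'$, then $\mu(yy')=b$. The other pairs form a graph of maximum degree at most $(i+4)^2=o(\beta)$, on which $0\le\mu\le b\le\sqrt\beta$. So Lemma 1 applies with $\rho=b$. □

**Theorem 7.** *Let $a=c=0$ and $1\le b\le k-4$. Then $D(v,k,3)\le\lfloor vr/k\rfloor-3$. Equality holds if $b\ge C$ and $v$ is large.*

**Proof.** The excess of a leave is congruent to $b$ modulo $k$, so by Lemma 4 it is at least $3k+b$. For equality, add isolated points to the piece of Lemma 5 and apply Proposition 1. □

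**Proof of Theorem 1.** Propositions 2 and 3 give (1), together with the periodicity and the bounds on $\varepsilon_k$. The first two rows of Table 1 are Proposition 2, the third is Theorem 6, and the last is Theorem 7. The fourth row follows from Proposition 1 applied to the empty leave. □

## 6. Conclusion and open problems

We have determined $D(v,k,3)$, for fixed $k$ and large $v$, up to an absolute additive constant, and exactly in the cases of Table 1. Theorems 5 and 7 give upper bounds that are valid for every $v$ with the stated remainders. They therefore supply subpacking inequalities that are stronger than those obtained from the Johnson bound. The following questions remain open.

1. Determine $\varepsilon_k(v)$ in the cases outside Table 1. Is $\varepsilon_k(v)\le4$ for every $k$ and all large $v$?
2. Decide whether packing numbers are eventually quasi-polynomial for every strength $t$ and every index $\lambda$. Our proof uses the fact that the least ratio of excess to order is attained by a finite piece. We do not know whether its analogue holds in general.
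3. Determine the Chvátal rank of the inequalities in Theorems 5 and 7, and decide when they induce facets of the packing design polytope.
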